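# Sharp Smoothness Analysis of Residual Networks Near Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained in the neural tangent kernel (NTK) regime stays in a Euclidean ball around its initialization. Tirer, Bruna and Giryes used this fact to bound the input Jacobians of width-$n$ residual networks (ResNets) and multilayer perceptrons (MLPs) by $O(\sqrt n)$. They then compared the two models through the ratio of these bounds. We determine how far the bounds can be improved for ReLU activations.

At every fixed depth, the largest Lipschitz constant in the ball of radius $R$ is $(B^\star+o(1))R^{2/3}n^{1/6}$, with an explicit constant $B^\star$. Gradient descent on two samples attains this order. We also identify the limit of the entire set of functions that the ball realizes on input segments of length of order $(R^2/n)^{1/3}$. When both kernels have unit peak, the ResNet's set lies strictly inside the MLP's set, but contains a multiple of it that does not depend on depth. Thus the ResNet has a smoothness advantage, but the advantage stays bounded as the depth grows.

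## 1. Introduction

Skip connections (He et al., 2016) affect both how easily a network is trained and which functions it learns. The second effect is often studied through the NTK (Jacot et al., 2018), which describes wide networks whose weights move little.

Tirer et al. (2021) argued that in this regime ReLU ResNets learn smoother functions than MLPs. Their theoretical evidence is a pair of upper bounds on the input Jacobian, valid throughout a ball around the initialization. Both bounds grow like $\sqrt n$. For attenuated residual blocks, their ratio decays exponentially with depth.

A ratio of upper bounds is informative only if the bounds are close to the truth, and the limiting kernel cannot decide whether they are. The ReLU NTK has a cusp on the diagonal, so a ball in its Hilbert space contains functions of arbitrarily large slope. The largest slope is therefore a finite-width quantity.

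**Contribution.** We compute the best possible bound for both models, including its leading constant (Theorem 1). Its order is $R^{2/3}n^{1/6}$. Hence $\sqrt n$ can be improved, but no width-independent bound exists. The lower bound follows from a description of all the local shapes that networks in the ball can take (Theorem 2). The same order is reached by gradient descent, on data chosen independently of the initialization (Theorem 5). Finally, we compare the two architectures for all local shapes at once (Corollary 6).

## 2. Background and Related Work

We use the models of Tirer et al. (2021), with $\phi(z)=\max(z,0)$, input $x\in\mathbb R^d$ and $L$ nonlinear layers of width $n$. The ResNet is
$$
x^{(0)}=\tfrac1{\sqrt d}Ux,\qquad g^{(\ell)}=\tfrac{\sigma_w}{\sqrt n}W^{(\ell)}x^{(\ell-1)},\qquad x^{(\ell)}=x^{(\ell-1)}+\tfrac{\alpha\sigma_v}{\sqrt n}V^{(\ell)}\phi(g^{(\ell)}),
$$
and the MLP is
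$$
g^{(1)}=\tfrac{\sigma_w}{\sqrt d}W^{(1)}x,\qquad g^{(\ell+1)}=\tfrac{\sigma_w}{\sqrt n}W^{(\ell+1)}\phi(g^{(\ell)}).
$$
In both, $W^{(L+1)}$ is a single row and $f(x;\theta)=g^{(L+1)}$. The vector $\theta$ collects all the weights, and $\theta_0$ has independent standard normal entries. Derivatives use $\phi'(0)=0$.

We fix $d\ge2$, $L\ge1$ and $\alpha,\sigma_v,\sigma_w>0$, and let $n\to\infty$. The radius may depend on $n$, subject to $1\le R=o(\sqrt n)$. Put
$$
\mathcal B=\{\theta:\|\theta-\theta_0\|\le R\},\qquad h=(R^2/n)^{1/3}.
$$
Then $h\to0$, $R^2=nh^3$ and $\sqrt n\,h=R^{2/3}n^{1/6}$.

At a unit input, a neuron of layer $\ell$ has limiting variance $q_\ell$ and limiting NTK value $m_\ell q_\ell$. With $\nu=\alpha^2\sigma_v^2\sigma_w^2/2$, the constants we need are:

| | $q_\ell$ | $\beta$ | $m_\ell$ |
|---|---|---|---|
| MLP | $\frac{\sigma_w^2}{d}(\sigma_w^2/2)^{\ell-1}$ | $1$ | $\ell$ |
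| ResNet | $\frac{\sigma_w^2}{d}(1+\nu)^{\ell-1}$ | $\frac{\nu}{1+\nu}$ | $2+2\beta(\ell-1)$ |

We also write $\kappa=\sqrt{2\beta q_{L+1}}$.

For $\sigma_v=\sigma_w=1$, the Jacobian bounds of Tirer et al. (2021, Section 4.1) are
$$
B_{\rm ResNet}=2\big(1+2\sqrt{n/d}\big)(1+9\alpha)^L,\qquad B_{\rm MLP}=2\big(1+2\sqrt{n/d}\big)3^{L-1}.\tag{1}
$$
Training enters their derivation only through the condition $\theta\in\mathcal B$. Wu et al. (2021) also obtain a $\sqrt n$ bound for MLPs, in a different parameterization. Much more is known at the center of the ball (Geuchen et al., 2023; Dirksen et al., 2025). Wang et al. (2022) study input gradients of shallow networks on the smaller set where each neuron moves by $O(n^{-1/2})$.

At infinite width, Belfer et al. (2021) showed that the two NTKs have the same Hilbert space, and computed their cusps. Yu et al. (2026) proved uniform convergence of the ReLU ResNet NTK during training. Function-space descriptions of shallow univariate networks are known for balls centered at zero (Savarese et al., 2019) and for the kernel regime (Williams et al., 2019).

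The closest technical precursor is the count of $O(nh)$ sign changes near initialization (Allen-Zhu et al., 2019; Oymak and Soltanolkotabi, 2020). For one hidden layer and one input, this count already gives the order of our upper bound, up to logarithms. To our knowledge, the lower bound, the uniform upper bound for deep networks, the constant and the limit set are new.

We use Gaussian conditioning (Bolthausen, 2014) as it is used for NTKs by Arora et al. (2019) and Yang (2019). We also use monotone transport on the line (see Villani, 2003). The proof of Theorem 5 adapts the usual path-length argument of NTK theory.

## 3. The NTK Ball for ResNet and MLP

All the statements in this section hold for both models.

**Theorem 1 (Largest Lipschitz constant).** *In probability,*
$$
\frac{\sup_{\theta\in\mathcal B}\operatorname{Lip}f(\cdot;\theta)}{R^{2/3}n^{1/6}}\longrightarrow B^\star:=\frac{\big(12\,\Gamma(5/4)^4\big)^{1/3}}{\pi}\;\kappa\,\Big(\sum_{\ell=1}^L\sqrt{m_\ell}\Big)^{2/3}.
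$$

The numerical prefactor is about $0.639$. To see which functions produce such slopes, fix orthonormal $x,v\in\mathbb R^d$ and $r>0$, and magnify the network near $x$:
$$
F_\theta(s)=\frac{f(x+hsv;\theta)-f(x;\theta)}{\sqrt n\,h^2},\qquad |s|\le r.
$$

Let $\xi,\tau$ be independent standard normal variables. A *flux* is a family of bounded measurable functions $j_\ell(s;\xi,\tau)$, $1\le\ell\le L$, that vanish outside a compact subset of $\{\tau\ne0\}$ and satisfy
$$
s\mapsto s-j_\ell(s;\xi,\tau)\ \text{ is nondecreasing.}\tag{2}
$$
Its profile $F_j$ and energy $\mathcal E(j)$ are defined by $F_j(0)=0$ and
$$
F_j'(s)=\frac{\kappa}{\sqrt{2\pi}}\sum_{\ell=1}^L\mathbb E\big[\xi\tau^2j_\ell(s)\big],\qquad
\mathcal E(j)=\frac1{\sqrt{2\pi}}\sum_{\ell=1}^L\frac1{m_\ell}\mathbb E\Big[|\tau|^3\int_{\mathbb R} j_\ell^2\,ds\Big].
$$
Let $\mathcal F_r$ be the closure of $\{F_j:\mathcal E(j)\le1\}$ in $C[-r,r]$.

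**Theorem 2 (Local shape of the ball).** *The Hausdorff distance in $C[-r,r]$ between $\{F_\theta:\theta\in\mathcal B\}$ and $\mathcal F_r$ tends to zero in probability.*

The two theorems are proved in Appendices A and B. In the proof, $\xi$ is a neuron's effect on the output and $\tau$ is the slope of its pre-activation. Changing the weights moves the neurons' kinks along the segment, and $j_\ell(s)$ measures the net flow of kinks across $s$. Condition (2) says that no interval can lose more kinks than it has.

This condition is what limits the slope. It forces a triangle of height $|j_\ell(s)|$ under the graph of $|j_\ell|$, so $|j_\ell(s)|^3\le3\int j_\ell^2$. Set
$$
Z=\frac{\kappa^{3/2}}{\sqrt{2\pi}}\,\mathbb E|\xi\tau|^{3/2}\sum_{\ell=1}^L\sqrt{m_\ell}.
$$
Hölder's inequality and $\mathbb E|\xi|^{3/2}=2^{3/4}\Gamma(5/4)/\sqrt\pi$ give
$$
|F_j'(s)|\le\big(3Z^2\,\mathcal E(j)\big)^{1/3},\qquad(3Z^2)^{1/3}=B^\star.\tag{3}
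$$
Hence $\mathcal F_r$ is compact. It is also convex, because fluxes form a convex set and $\mathcal E$ is convex.

We now turn to training. For two unit inputs $x_1,x_2$, let $J(\theta)$ be the parameter Jacobian of $(f(x_1;\theta),f(x_2;\theta))$, and let $H=J(\theta_0)J(\theta_0)^\top$. The next two lemmas are proved in Appendix C.

**Lemma 3.** *There is a constant $C_0$, independent of the inputs, such that with probability tending to one, $\|J(\theta_0)\|\le C_0$ and $\sup_{\theta\in\mathcal B}\|J(\theta)-J(\theta_0)\|\le C_0\sqrt h$.*

**Lemma 4.** *There is $c_0>0$ such that for every fixed $C_1>0$, if $\|x_1-x_2\|=\delta:=C_1h$, then $\lambda_{\min}(H)\ge c_0\delta$ with probability tending to one.*

**Theorem 5 (Gradient descent attains the order).** *Take two unit inputs at distance $\delta=100C_0^2h/c_0$, with labels $y_1=R\sqrt{c_0\delta}/12$ and $y_2=0$. Run gradient descent on $\frac12\sum_i(f(x_i;\theta)-y_i)^2$ with step size $0<\eta\le C_0^{-2}$. With probability at least $1-e^{-R^2/32}-o(1)$, the iterates stay in $\mathcal B$ and converge to an interpolator $\theta_\infty$ with*
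$$
\operatorname{Lip}f(\cdot;\theta_\infty)\ge\frac{c_0}{120C_0}R^{2/3}n^{1/6}.
$$

*Proof.* Let $e_t$ be the residual at step $t$, and write $z_t=H^{-1/2}e_t$ in an eigenbasis of $H$. By Lemma 4, the labels contribute at most $R/12$ to $\|z_0\|$.

The initial outputs equal $J_{\rm last}W^{(L+1)\top}$, where $J_{\rm last}$ is the last-layer block of $J(\theta_0)$. This block is independent of $W^{(L+1)}$ and satisfies $J_{\rm last}J_{\rm last}^\top\preceq H$. The outputs therefore contribute at most the norm of a two-dimensional standard normal vector. So $\|z_0\|\le R/12+R/4$, and hence $2\|z_0\|_1\le R$, with the stated probability.

By the two lemmas, $\|J(\theta)-J(\theta_0)\|\le0.1\sqrt{\lambda_{\min}(H)}$ on $\mathcal B$, and $\eta H\preceq I$. If $\theta_t\in\mathcal B$, it follows that
$$
\|\theta_{t+1}-\theta_t\|\le1.1\,\eta\|Hz_t\|_1\le1.1\|z_t\|_1.\tag{4}
$$
Suppose inductively that the path length up to step $t$ is at most $2(\|z_0\|_1-\|z_t\|_1)$. By (4), the next step stays in $\mathcal B$. Integrating $J$ along this step gives $z_{t+1}=z_t-\eta(I+E_t)Hz_t$ with $\|E_t\|\le0.21$. Since $0.21\sqrt2<0.3$,
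$$
\|z_{t+1}\|_1\le\|z_t\|_1-0.7\,\eta\|Hz_t\|_1.
$$
Together with (4), this closes the induction. It also shows that $z_t\to0$. The path has finite length, and its limit has a difference quotient equal to $y_1/\delta$. ∎

## 4. Comparing the Worst-Case Smoothness of ResNet and MLP

### 4.1 Comparing the Lipschitz Constants

For $\sigma_v=\sigma_w=1$, the bounds (1) have ratio $(1+9\alpha)^L/3^{L-1}$. The sharp constants have ratio
$$
\frac{B^\star_{\rm ResNet}}{B^\star_{\rm MLP}}=\alpha\,(2+\alpha^2)^{(L-1)/2}\left(\frac{\sum_{\ell\le L}\sqrt{2+2\beta(\ell-1)}}{\sum_{\ell\le L}\sqrt\ell}\right)^{2/3},
$$
where $\beta$ denotes the ResNet's value throughout this section. For every $\alpha>0$, this ratio tends to infinity with $L$. For $\alpha=0.1$ and large depth, the comparison suggested by (1) is therefore reversed.

The reversal comes from the output scale, since the MLP's variance halves at each layer. To remove this effect, divide each network by $\sqrt{m_{L+1}q_{L+1}}$, so that both NTKs have unit peak. This replaces $\kappa$ by $\sqrt{2/(L+1)}$ for the MLP and by $\sqrt{\beta/(1+\beta L)}$ for the ResNet. The ratio of the sharp constants then tends to $2^{-1/6}\beta^{1/3}$ as $L\to\infty$. For $\alpha=0.1$ the formulas give:

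| ResNet / MLP | $L=5$ | $L=15$ | $L\to\infty$ |
|---|---|---|---|
| Bounds (1) | 0.31 | 0.0032 | 0 |
| Sharp constants | 0.36 | 8.7 | $\infty$ |
| Sharp constants, unit peak | 0.11 | 0.13 | 0.15 |

### 4.2 Comparing the Sets of Local Shapes

**Corollary 6.** *Normalize both NTKs to unit peak. For every $L$, $\alpha$ and $r$,*
$$
\sqrt{\beta/2}\;\mathcal F_r^{\rm MLP}\ \subseteq\ \mathcal F_r^{\rm ResNet}\ \subseteq\ \gamma\,\mathcal F_r^{\rm MLP},\qquad\gamma=\sqrt{\frac{\beta(L+1)}{1+\beta L}}<1.
$$

*Proof.* For the same flux, $F_j^{\rm ResNet}=(\gamma/\sqrt2)F_j^{\rm MLP}$. The ratio $m_\ell^{\rm ResNet}/m_\ell^{\rm MLP}=2\beta+2(1-\beta)/\ell$ lies between $2\beta/\gamma^2$ and $2$. Also, multiplying a flux by a number in $[0,1]$ preserves (2).

If $\mathcal E^{\rm ResNet}(j)\le1$, then $j/\sqrt2$ has MLP energy at most one. This gives the right inclusion. If $\mathcal E^{\rm MLP}(j)\le1$, then $(\sqrt\beta/\gamma)j$ is a flux with ResNet energy at most one. This gives the left inclusion. ∎

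Consequently, for any continuous seminorm on $C[-r,r]$, the ResNet's limiting worst case lies between $\sqrt{\beta/2}$ and $\gamma$ times the MLP's. This covers the Euclidean norm of second differences on a fixed grid, which is a local analogue of the curvature measure of Tirer et al. (2021).

## 5. Conclusion

For ReLU networks, the $\sqrt n$ Jacobian bounds on the NTK ball improve to $(B^\star+o(1))R^{2/3}n^{1/6}$ and no further. At equal kernel scale, the ResNet is smoother than the MLP in the worst case for every $\alpha$, by a factor that stays bounded as the depth grows.

The width tends to infinity first in all these statements. The data in Theorem 5 depend on $n$, and we do not claim that training on a fixed dataset produces growing slopes. Depth or dimension growing with the width is not treated here.

## Appendix A. Properties of the Initialization

Constants $C$ do not depend on $n$ or $R$. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/n$. An $o(1)$ bound holds in this sense if the bound $\varepsilon$ does for each fixed $\varepsilon>0$.

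Fix orthonormal $x,v$. By rotation invariance, the probabilities below do not depend on this choice.

### A.1 A common form for the two models

Stack the hidden pre-activations into $g\in\mathbb R^{nL}$. Both models read
$$
g=Ax+M\phi(g),\qquad f=a^\top x+b^\top\phi(g),
$$
with $M$ strictly block lower triangular. Each block of $M$, $b$, $A/\sqrt n$ and $a/\sqrt n$ is a constant times a product of at most two factors $X/\sqrt n$, where $X$ is a weight matrix or its transpose.

Outside an event of exponentially small probability, all the initial weight matrices have norm at most $3\sqrt n$ (Vershynin, 2010, Corollary 5.35). We assume this throughout. On $\mathcal B$, the four quantities above are then bounded. They change by $O(R/\sqrt n)$, and they differ from their linearizations at $\theta_0$ by $O(R^2/n)$. For any diagonal $0/1$ matrix $D'$, the inverse of $I-MD'$ is a finite geometric sum, so it is bounded too.

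Unprimed symbols refer to $(x,\theta_0)$. Put
$$
D=\operatorname{diag}\phi'(g),\quad N=(I-MD)^{-1},\quad Q=NM,\quad t=NAv,\quad p^\top=b^\top(I-DM)^{-1}.
$$
Then $g=NAx$, the vector $t$ is the derivative of $g$ in direction $v$, and $p$ is the derivative of $f$ with respect to the activations.

Let $G=\partial g/\partial\theta$, and let $\Lambda$ be diagonal with value $m_\ell q_\ell$ on layer $\ell$. In formulas about a neuron $i$, the index $\ell$ denotes its layer.

### A.2 Gaussian approximation

**Lemma 7.** *For each layer there are three independent standard normal vectors $\zeta,\tau,\xi\in\mathbb R^n$ (possibly on an enlarged probability space) with the following property. Define*
$$
\tilde g_i=\sqrt{q_\ell}\,\zeta_i,\qquad\tilde t_i=\sqrt{q_\ell}\,\tau_i,\qquad\tilde p_i=-\kappa\xi_i/\sqrt{nq_\ell}.
$$
*Then, with overwhelming probability:*

(a) *$\|Q_{SS}\|+\|(GG^\top-\Lambda)_{SS}\|=o(1)$, uniformly over sets $S$ with $|S|\le n\sqrt h$.*

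(b) *Uniformly in $i$, $g_i=(1+o(1))\tilde g_i$ and*
$$
|t_i-\tilde t_i|+\sqrt n\,|p_i-\tilde p_i|\le o(1)(|\tau_i|+|\xi_i|)+C|\zeta_i|.
$$

(c) *$\|\nabla_xf(x;\theta_0)\|\le\log n$.*

*Proof.* Write $Y\approx Y'$ if, for each $\varepsilon>0$, the probability that $\|Y-Y'\|>\varepsilon$ is exponentially small in $n$, uniformly in the fixed unit vectors involved.

*Forward pass.* A weight matrix $X$ is independent of its input $x_{\rm in}$ and of the directional derivative $\dot x_{\rm in}$. Given these, the rows of $(Xx_{\rm in},X\dot x_{\rm in})$ are independent centered Gaussian pairs. By symmetry, multiplying such a pair by the indicator that its first entry is positive halves its second-moment matrix. In the ResNet, the cross terms between the skip path and the new branch are conditionally centered Gaussians. Bernstein's inequality and induction over the layers therefore give
$$
\tfrac1n\operatorname{Gram}(g^{(\ell)},t^{(\ell)})\approx q_\ell I_2,\qquad\tfrac1n\|\phi(g^{(\ell)})\|^2\approx\tfrac{q_\ell}2,\qquad\tfrac1n\operatorname{tr}D^{(\ell)}\approx\tfrac12.
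$$
The conditional covariance of $(g_i,t_i)$ is likewise $\approx q_\ell I_2$.

Define $\zeta,\tau$ by applying $W^{(\ell)}$ to the Gram–Schmidt orthonormalization of $(x_{\rm in},\dot x_{\rm in})$. This proves the claims about $g$ and $t$ in (b).

*Backward pass.* Fix a unit vector $u\in\mathbb R^{nL+1}$, and let $\Psi=\sum_{\ell=1}^{L+1}\langle u^{(\ell)},g^{(\ell)}\rangle$. Denote its derivatives with respect to $g^{(\ell)}$, $\phi(g^{(\ell)})$ and, in the ResNet, $x^{(\ell)}$ by $\gamma^{(\ell)}$, $\pi^{(\ell)}$ and $\delta^{(\ell)}$. All have bounded norm. They satisfy $\gamma^{(L+1)}=u^{(L+1)}$ and $\gamma^{(\ell)}=u^{(\ell)}+D^{(\ell)}\pi^{(\ell)}$.

Consider any product $x_{\rm out}=\sigma Xx_{\rm in}/\sqrt n$ with $x_{\rm in}\in\mathbb R^n$, and put $y=\partial\Psi/\partial x_{\rm out}$. Condition on $x_{\rm out}$ and on all weights other than $X$. This fixes $y$ and the forward pass at $x$, and it leaves $X$ Gaussian on $x_{\rm in}^\perp$. Thus
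$$
\frac{\sigma}{\sqrt n}X^\top y=\frac{\sigma\|y\|}{\sqrt n}P\xi_X+\frac{\langle y,x_{\rm out}\rangle}{\|x_{\rm in}\|^2}x_{\rm in},\tag{5}
$$
where $P$ projects onto $x_{\rm in}^\perp$ and $\xi_X$ is a standard normal vector independent of the conditioning.

We claim that $\langle y,x_{\rm out}\rangle/\sqrt n\approx0$ for every such product. Then (5) is $\approx\sigma\|y\|\xi_X/\sqrt n$. We prove the claim backwards from the output.

- For $X=W^{(\ell)}$, the inner product equals $\langle u^{(\ell)},g^{(\ell)}\rangle+\langle\pi^{(\ell)},\phi(g^{(\ell)})\rangle$. The first term is Gaussian with bounded variance given the earlier layers. The second is the corresponding inner product for the next matrix, and is absent when $\ell=L+1$.
- For $X=V^{(\ell)}$, we have $y=\sum_{\ell'>\ell}\sigma_wW^{(\ell')\top}\gamma^{(\ell')}/\sqrt n$. By induction, each summand is $\approx$ a bounded multiple of $\xi_{W^{(\ell')}}/\sqrt n$. That vector is independent of $x_{\rm out}$, so the claim follows.

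Gaussian concentration in (5) now gives $\langle u',\pi^{(\ell)}\rangle\approx0$ for any fixed unit vector $u'$, and
$$
\|\gamma^{(\ell)}\|^2\approx\|u^{(\ell)}\|^2+\tfrac12\|\pi^{(\ell)}\|^2.
$$
For the MLP it also gives $\|\pi^{(\ell)}\|^2\approx\sigma_w^2\|\gamma^{(\ell+1)}\|^2$. For the ResNet, with $\delta^{(L+1)}=0$, it gives
$$
\|\pi^{(\ell)}\|^2\approx\alpha^2\sigma_v^2\|\delta^{(\ell)}\|^2,\qquad\|\delta^{(\ell-1)}\|^2\approx\|\delta^{(\ell)}\|^2+\sigma_w^2\|\gamma^{(\ell)}\|^2.
$$
The contributions of $W^{(\ell)}$, $V^{(\ell)}$ and $U$ to $\|\nabla_\theta\Psi\|^2$ are, respectively, $\approx q_\ell\|\gamma^{(\ell)}\|^2$, $\approx\frac12\alpha^2\sigma_v^2q_\ell\|\delta^{(\ell)}\|^2$ and $\|\delta^{(0)}\|^2/d$.

These relations are linear in the numbers $\|u^{(\ell)}\|^2$, so it suffices to solve them for $u$ supported on one layer $\ell'$. In the MLP, each of the first $\ell'$ matrices contributes $q_{\ell'}$. In the ResNet, $\|\delta^{(\ell)}\|^2\approx\sigma_w^2(1+\nu)^{\ell'-1-\ell}$ for $\ell<\ell'$. So $U$ and $W^{(\ell')}$ contribute $q_{\ell'}$ each, and each of the $2(\ell'-1)$ matrices between them contributes $\beta q_{\ell'}$. In both models,
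$$
\|\nabla_\theta\Psi\|^2\approx\sum_\ell m_\ell q_\ell\|u^{(\ell)}\|^2.
$$

*Conclusion.* Taking $\Psi=f$ gives $\pi=p$ and $q_\ell\|p^{(\ell)}\|^2\approx\kappa^2$. Apply (5) to the matrix whose input is $\phi(g^{(\ell)})$, and set $\xi=-\xi_X$. This vector is independent of the layer's $\zeta$ and $\tau$. The terms of (5) parallel to $\phi(g^{(\ell)})$ have coefficient $O(n^{-1/2})$. This completes (b).

Taking $u^{(L+1)}=0$ gives $\pi=Q^\top u$ and $\nabla_\theta\Psi=G^\top u$. Hence $u^\top Qu'\approx0$ and $u^\top(GG^\top-\Lambda)u\approx0$. There are $e^{o(n)}$ sets $S$ of size at most $n\sqrt h$, and the unit sphere of $\mathbb R^S$ has a $1/4$-net of size at most $9^{|S|}$. A union bound proves (a).

Finally, given the hidden layers, $\nabla_xf$ is a centered Gaussian vector with bounded covariance. This proves (c). ∎

### A.3 Neurons whose kinks are close to the input

Define $k_i=-\zeta_i/(h\tau_i)$, so that $\tilde g_i+hs\tilde t_i$ vanishes at $s=k_i$. Write $Y=1+|\xi|+|\tau|$.

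**Lemma 8.** *Let $\Phi_\ell(k,\xi,\tau)$ be fixed measurable functions with $|\Phi_\ell|\le CY^2\,\mathbf 1\{|\tau k|\le CY\}$. With overwhelming probability,*
$$
\frac1{nh}\sum_i\Phi_\ell(k_i,\xi_i,\tau_i)=\frac1{\sqrt{2\pi}}\sum_{\ell=1}^L\mathbb E\Big[|\tau|\int\Phi_\ell(k,\xi,\tau)\,dk\Big]+o(1).
$$

*Proof.* Given $(\xi,\tau)$, the density of $k$ is $h|\tau|e^{-h^2\tau^2k^2/2}/\sqrt{2\pi}$. Dominated convergence gives the limit of the mean. Within a layer the terms are independent, and each of their moments is $O(h)$. By Rosenthal's inequality, the central moment of order $2b$ of the layer's sum is $O((nh)^b)$ for each integer $b\ge1$. Since $nh\ge n^{2/3}$, Markov's inequality finishes the proof. ∎

Call a set $S$ of neurons *cheap* if $\|\zeta_S\|=O(R)$. The estimates below are uniform over all sets with a given implied constant. For such a set, Lemma 8 gives
$$
\sum_{i\in S}Y_i^2\le h^{-2}\|\zeta_S\|^2+\sum_iY_i^2\,\mathbf 1\{|\zeta_i|\le hY_i\}=O(nh).
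$$
In particular $|S|=O(nh)$, so Lemma 7(a) applies to $S$. By Lemma 7(b),
$$
\begin{aligned}
&\|p_S\|=O(\sqrt h),&&\|(p-\tilde p)_S\|=o(\sqrt h),\\
&\|g_S\|+h\|t_S\|=O(R),\qquad&&\|(g-\tilde g)_S\|+h\|(t-\tilde t)_S\|=o(R).
\end{aligned}\tag{6}
$$
A union of two cheap sets is cheap. The set $S_0=\{i:|\zeta_i|\le4rh|\tau_i|\}$ is cheap by Lemma 8. Outside $S_0$, for large $n$,
$$
rh|t_i|\le|g_i|/2,\qquad rh|\tilde t_i|\le|\tilde g_i|/2.\tag{7}
$$

## Appendix B. Proofs for Theorem 1 and Theorem 2

### B.1 Perturbing the pre-activations

Let $\theta\in\mathcal B$ and $x'=x+hsv+e$, where $|s|\le r$ and $\|e\|\le1/n$. Primes denote quantities at $(x',\theta)$. All the estimates are uniform in $\theta$, $s$ and $e$. Put
$$
\omega=G(\theta-\theta_0),\qquad z=g'-g-hst,\qquad\rho(y)=\phi(y)-Dy.
$$
Then $\|\omega\|=O(R)$. The $i$th coordinate of $\rho$ is $1$-Lipschitz, and it vanishes unless $y_i$ and $g_i$ have opposite signs. Substituting $\phi(g')=Dg'+\rho(g')$ into the network equation gives the exact identity
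$$
z=N\big[(A'-A)x'+(M'-M)\phi(g')\big]+NAe+Q\rho(g').\tag{8}
$$
The first term has norm $O(R)$ and the second has norm $O(n^{-1/2})$.

By (6) and (7), $\|\rho(g+hst)\|\le rh\|t_{S_0}\|=O(R)$. So the part of $\rho(g')$ in layer $\ell$ has norm at most $O(R)+\|z^{(\ell)}\|$. As $Q$ is strictly block lower triangular, induction over the layers yields $\|z\|+\|\rho(g')\|=O(R)$.

Let $S'=\{i:g_ig_i'\le0\}$. On $S'\setminus S_0$ we have $|g_i|\le2|z_i|$ by (7). Hence $S'$ is cheap.

We now have $\|g'-g\|=O(h\sqrt n)$ and $\|x'-x\|=O(h)$. Therefore the first term of (8) equals $\omega+O(hR)$. The vector $\rho(g')$ is supported on $S'$. Applying Lemma 7(a) to $S\cup S'$ and to $S$ gives, for every cheap $S$,
$$
\|(z-\omega)_S\|=o(R),\qquad\sum_{i\in S}\frac{\omega_i^2}{m_\ell q_\ell}\le(1+o(1))R^2.\tag{9}
$$

### B.2 The upper bound in Theorem 1

The network is piecewise linear and positively homogeneous in its input. It therefore suffices to bound, over unit vectors $x'$ and $\theta\in\mathcal B$, the norm of
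$$
a'^\top+b'^\top D'(I-M'D')^{-1}A',\qquad D'=\operatorname{diag}\phi'(g').\tag{10}
$$
Take a $1/n$-net of unit vectors $x$ and, for each of them, a $1/n$-net of unit vectors $v\perp x$. There are polynomially many pairs, so the preceding estimates hold for all of them simultaneously. Choose $x$ within $1/n$ of $x'$, and use Section B.1 with $s=0$.

Replacing $\theta$ by $\theta_0$ in (10), while keeping $D'$, changes it by $O(R)=o(\sqrt n\,h)$. With $\Delta=D'-D$, we have the identity
$$
b^\top D'(I-MD')^{-1}-b^\top DN=p^\top\Delta(I-MD')^{-1}.\tag{11}
$$
To check it, use $DN=(I-DM)^{-1}D$ and $(I-DM)D'-D(I-MD')=\Delta$.

The support $S$ of $\Delta$ is cheap. The vector $\hat t=(I-MD')^{-1}Av$ satisfies $\hat t=t+Q\Delta\hat t$, so $\|(\hat t-t)_S\|=o(\|t_S\|)$ by Lemma 7(a). On $S$ we have $\Delta_{ii}=-\operatorname{sgn}\zeta_i$. By (6), (11) and Lemma 7(c), the component of (10) along $v$, divided by $\sqrt n\,h$, equals
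$$
-\frac{\kappa}{nh}\sum_{i\in S}\xi_i|\tau_i|\operatorname{sgn}k_i+o(1).\tag{12}
$$
For the component along $x$, the same computation applies with $g$ in place of $t$. Since $\|p_S\|\|g_S\|=O(R\sqrt h)$, that component is $o(\sqrt n\,h)$.

On $S$ we have $|g_i|\le|z_i|$. So (9) gives $(nh)^{-1}\sum_{i\in S}\tau_i^2k_i^2/m_\ell\le1+o(1)$. For fixed $\mu>0$, the expression (12) is thus at most
$$
\mu+\frac1{nh}\sum_i\Big(-\kappa\xi_i|\tau_i|\operatorname{sgn}k_i-\frac{\mu\tau_i^2k_i^2}{m_\ell}\Big)_++o(1).
$$
The summand has $k$-integral $\frac23(\kappa|\xi\tau|)^{3/2}\sqrt{m_\ell/\mu}\,/|\tau|$. By Lemma 8, the bound equals $\mu+\frac23Z\mu^{-1/2}+o(1)$. At $\mu=(Z/3)^{2/3}$ this is $3\mu+o(1)=B^\star+o(1)$. ∎

### B.3 Proof of Theorem 2

*Step 1: reduction to moving kinks.* Take $e=0$. Substituting $\phi(g')=Dg'+\rho(g')$ and solving for $g'$ gives
$$
f(x';\theta)=\big[a'^\top+b'^\top D(I-M'D)^{-1}A'\big]x'+b'^\top(I-DM')^{-1}\rho(g').
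$$
The bracket does not depend on $s$ and has norm $O(R+\log n)$. So the first term varies by $o(\sqrt n\,h^2)$ over $|s|\le r$. The second term equals $p^\top\rho(g')+O(R^2/\sqrt n)$, and $R^2/\sqrt n=\sqrt n\,h^3$.

By (7), the set $S_\omega=\{i:|\tilde g_i|\le rh|\tilde t_i|+|\omega_i|\}$ is cheap. It contains the support of $\rho(\tilde g+hs\tilde t+\omega)$. Apply (6) and (9) on $S'\cup S_\omega$, and note that $R\sqrt h=\sqrt n\,h^2$. This yields
$$
p^\top\rho(g')=P_\omega(s)+o(\sqrt n\,h^2),\qquad P_\omega(s):=\tilde p^\top\rho(\tilde g+hs\tilde t+\omega).\tag{13}
$$
By the same argument, $\omega$ may be replaced in (13) by any vector of norm $O(R)$ that differs from it by $o(R)$ on every cheap set.

Next, $F_{\theta_0}\to0$ uniformly, in probability. Indeed, given the hidden layers, the derivative of $f(\cdot;\theta_0)$ at each point of the segment is a centered Gaussian of bounded variance. So $\int_{-r}^r|F_{\theta_0}'|$ has conditional mean $O(1/(\sqrt n\,h))$.

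Subtract the expansion at $\theta_0$ from the expansion at $\theta$, and differentiate $P_\omega-P_0$. We obtain $F_\theta=\tilde F_\omega+o(1)$ uniformly, where $\tilde F_\omega(0)=0$ and, almost everywhere,
$$
\tilde F_\omega'(s)=\frac{\kappa}{nh}\sum_i\xi_i|\tau_i|\,\chi(s;k_i,k_i'),\qquad k_i'=k_i-\frac{\omega_i}{h\tilde t_i}.\tag{14}
$$
Here $\chi(s;k,k')=\mathbf 1\{k<s\}-\mathbf 1\{k'<s\}$. Only neurons in $S_\omega$ contribute for $|s|\le r$. By (9),
$$
\frac1{nh}\sum_{i\in S_\omega}\frac{\tau_i^2(k_i'-k_i)^2}{m_\ell}\le1+o(1).\tag{15}
$$

*Step 2: fluxes and monotone maps.* Let $T:\mathbb R\to\mathbb R$ be nondecreasing and equal to the identity outside a bounded interval. Write its generalized inverse as $s-j(s)$. Then $j$ satisfies (2). Conversely, every compactly supported $j$ satisfying (2) arises in this way, apart from its values at jumps. We have
$$
\int\chi(s;k,T(k))\,dk=j(s)\ \text{ a.e.},\qquad\int(T(k)-k)^2dk=\int j(s)^2ds.\tag{16}
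$$
The first identity is the definition of the inverse. Both sides of the second equal the integral of $2|s-k|$ over the region between the graph of $T$ and the diagonal.

*Step 3: every $F_\theta$ is close to $\mathcal F_r$.* Fix a step function $\psi$ supported in $[-r,r]$, and $\mu>0$. Define
$$
\Phi_\ell(k,\xi,\tau)=\max_{k'}\Big\{\kappa\xi|\tau|\int_k^{k'}\psi-\frac{\mu\tau^2}{m_\ell}(k'-k)^2\Big\}.
$$
We have $0\le\Phi_\ell\le C|\xi\tau|$. Moreover, $k'=k$ is the only maximizer unless $\tau^2\operatorname{dist}(k,[-r,r])^2\le C|\xi\tau|$. So Lemma 8 applies to $\Phi_\ell$.

The smallest maximizer $T(k)$ is nondecreasing in $k$, as one sees by adding the optimality inequalities at two values of $k$. By Step 2, it defines a flux once $(\xi,\tau)$ is restricted to a compact subset of $\{\tau\ne0\}$. Exhaust $\{\tau\ne0\}$ by such subsets. Then (14)–(16), Lemma 8 and monotone convergence give
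$$
\sup_{\theta\in\mathcal B}\int\psi\tilde F_\omega'\le\mu+\sup_j\Big\{\int\psi F_j'-\mu\mathcal E(j)\Big\}+o(1).
$$
Fluxes form a convex set, $F_j$ is linear in $j$, and $\mathcal E$ is convex with $\mathcal E(0)<1$. By Lagrange duality, the infimum over $\mu>0$ of the right side, without its $o(1)$ term, is $\sup_{\mathcal E(j)\le1}\int\psi F_j'$.

By Section B.2 and (3), the functions $F_\theta$ and the elements of $\mathcal F_r$ are uniformly Lipschitz, with probability tending to one. It therefore suffices to compare them on a fixed fine grid. Every linear functional of the grid values has the form $\int\psi F'$ for a step function $\psi$. The image of $\mathcal F_r$ on the grid is compact and convex. Applying the last bound to a finite net of unit functionals shows that $\sup_{\theta\in\mathcal B}\operatorname{dist}(F_\theta,\mathcal F_r)\to0$ in probability.

*Step 4: every element of $\mathcal F_r$ is approximated.* By compactness, and by scaling fluxes with a factor slightly below one, it suffices to treat a fixed flux with $\mathcal E(j)<1$. Let $T_\ell$ be its monotone maps, and set
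$$
\omega_i^*=-h\tilde t_i\big(T_\ell(k_i;\xi_i,\tau_i)-k_i\big),\qquad\theta=\theta_0+G^\top\Lambda^{-1}\omega^*.
$$
By Lemma 8 and (16), the support of $\omega^*$ is cheap and $\omega^{*\top}\Lambda^{-1}\omega^*=(\mathcal E(j)+o(1))R^2$.

Lemma 7(a) now has two consequences. First, $\|\theta-\theta_0\|^2=(\mathcal E(j)+o(1))R^2$, so $\theta\in\mathcal B$. Second, $\omega=GG^\top\Lambda^{-1}\omega^*$ differs from $\omega^*$ by $o(R)$ on every cheap set. We may thus use $k_i'=T_\ell(k_i;\xi_i,\tau_i)$ in (14).

Integrating (14), and applying Lemma 8 and (16), gives $F_\theta(s)\to F_j(s)$ for each $s$. The convergence is uniform because the functions are uniformly Lipschitz. ∎

### B.4 The lower bound in Theorem 1

Let $\mu=(Z/3)^{2/3}$, $\lambda_\ell=\sqrt{\kappa m_\ell|\xi|/(\mu|\tau|)}$ and $0<\varepsilon<r$. Define
$$
j_\ell(s)=\begin{cases}\ \ (\lambda_\ell+s-\varepsilon)_+\,\mathbf 1\{s<\varepsilon\},&\xi>0,\\ -(\lambda_\ell-s-\varepsilon)_+\,\mathbf 1\{s>-\varepsilon\},&\xi<0.\end{cases}
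$$
This gathers kinks of one sign at $\varepsilon$ and kinks of the other sign at $-\varepsilon$.

Each $j_\ell$ has slope $0$ or $1$ and one downward jump, so (2) holds. Since $\int j_\ell^2=\lambda_\ell^3/3$, the energy is $Z\mu^{-3/2}/3=1$. For $|s|<\varepsilon$,
$$
F_j'(s)\ge\frac{\kappa}{\sqrt{2\pi}}\sum_\ell\mathbb E\big[|\xi|\tau^2(\lambda_\ell-2\varepsilon)_+\big].
$$
As $\varepsilon\to0$, the right side tends to $Z\mu^{-1/2}=B^\star$.

Restricting $(\xi,\tau)$ to a large compact subset of $\{\tau\ne0\}$ turns $j$ into a flux. This lowers the energy and loses arbitrarily little in the last bound. Hence $\mathcal F_r$ contains functions with difference quotients arbitrarily close to $B^\star$. Since $\operatorname{Lip}f(\cdot;\theta)\ge\sqrt n\,h\operatorname{Lip}F_\theta$, Theorem 2 gives the lower bound. ∎

## Appendix C. Proofs for Lemma 3 and Lemma 4

*Proof of Lemma 3.* Apply Section B.1 with $x'=x$ equal to one of the two inputs. The derivative of $f$ in a unit parameter direction, denoted by a dot, is
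$$
\dot a'^\top x+\dot b'^\top\phi(g')+b'^\top D'(I-M'D')^{-1}\big(\dot A'x+\dot M'\phi(g')\big).
$$
By Section A.1, this expression and the last parenthesis are bounded.

Here $\|g'-g\|=O(R)$. So replacing $\theta$ by $\theta_0$ and $g'$ by $g$, while keeping $D'$, changes the expression by $O(R/\sqrt n)=O(h^{3/2})$. By (11) and (6), replacing $D'$ by $D$ then changes it by $O(\|p_{S'}\|)=O(\sqrt h)$. ∎

*Proof of Lemma 4.* Write $x_2=x_1\cos\vartheta+v\sin\vartheta$, where $v\perp x_1$ is a unit vector and $\tan\vartheta=(1+o(1))\delta$. Use Appendix A with $x=x_1$.

Let $S$ be the set of first-layer neurons with $0<\zeta_i<\delta/2$ and $\tau_i<-1$. First-layer pre-activations are linear in the input, so $g_i(x_2)=g_i\cos\vartheta+t_i\sin\vartheta$. By Lemma 7(b), the neurons in $S$ are active at $x_1$ and inactive at $x_2$.

The rows of $\partial f/\partial W^{(1)}$ indexed by $S$ therefore vanish at $x_2$. At $x_1$, their total squared norm is $(q_1+o(1))\|p_S\|^2$. The set $S$ is cheap, so by (6) and Lemma 8 this squared norm equals
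$$
(1+o(1))\,\frac{\kappa^2\,\mathbb P(\tau<-1)}{2\sqrt{2\pi}}\,\delta.
$$
Exchanging the two inputs gives a disjoint set of rows with the symmetric property. Keeping only these two sets of parameters in $H$ gives $H\succeq c_0\delta I$, with $c_0=\kappa^2\,\mathbb P(\tau<-1)/(4\sqrt{2\pi})$. ∎
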